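\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}
\newcommand{\Dn}{\Vert\Delta_n\Vert_\infty}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}

\title{An Exact Criterion for the Strong Law of Large Numbers\\ under $\eta$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a growth bound on the $\eta$-mixing matrix $\Delta_n$ forces the strong law of large numbers. Fix a nondecreasing sequence $D_n\ge1$ and a nondegenerate centered law on the line. An explicit series test decides whether the strong law holds for every function with that law, along every process with identical marginals and $\Dn\le D_n$. Whenever the test fails, we construct such a process on which the strong law fails almost surely. Integrability alone suffices if and only if $D_n$ is bounded. For $D_n=n^a$ with $0<a<1/2$ the exact condition is $L\log L$, and at $D_n\asymp\sqrt{n/\log\log n}$ the law can fail for an indicator. If the envelope of a countable Glivenko--Cantelli class passes the test, convergence is uniform over the class.
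\end{abstract}

\section{Introduction}

Kolmogorov's strong law of large numbers is a final result: averages of independent, identically distributed variables converge to a finite limit exactly when the variables are integrable. Birkhoff's theorem shows that integrability still suffices for stationary ergodic sequences. Without stationarity, dependence and heavy tails have to be traded against each other, and the terms of the trade depend on how dependence is measured. Strong laws were proved under $\psi$-mixing by \citet{blum63}, under absolute regularity by \citet{berbee87}, under $\rho$-mixing by \citet{shao95}, and under $\alpha$-mixing by \citet{rio95}, who expressed the trade through quantile functions. These conditions require dependence to decay with the lag, uniformly in time.

\citet{kb08} proposed a strong law based on the $\eta$-mixing matrix $\Delta_n$, which also applies when the memory of the process lengthens with time. Let $\hat P_n$ be the empirical measure of the first $n$ observations, and suppose that $\E\hat P_n\to\nu$ in total variation. They showed that for each measurable set $A$ and all $n>n_0(\eps)$,
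\begin{equation}\label{eq:kb}
\P\{|\hat P_n(A)-\nu(A)|>t+\eps\}\le 2\exp\bigl(-nt^2/2\Dn^2\bigr),
\end{equation}
and deduced almost sure convergence from the Borel--Cantelli lemma. That step needs a restriction on the growth of $\Dn$, as a process that repeats its first value forever shows. It is then natural to ask how fast the norm may grow, and which unbounded functions may replace the indicator of $A$.

To our knowledge, neither question has been answered. The inequality behind (\ref{eq:kb}) is due in various forms to \citet{marton98}, \citet{chazottes07} and \citet{kr08}, and \citet{kr16} give a unified treatment with the best universal constant. These bounds depend on the range of a function and not on its distribution. The variance-sensitive bounds of \citet{samson00} use the matrix of square roots of the coefficients, whose norm can be of order $\sqrt n$ while $\Dn\le2$. \citet{kont07} constructs processes with prescribed coefficients, but does not study the deviations of their averages.

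We answer both questions with one series test (Theorem~\ref{thm:main}). Consider all processes with identical marginals and $\Dn\le D_n$, where $D_n$ is nondecreasing, and all functions $f$ having a given nondegenerate centered law. The test is necessary and sufficient for the strong law to hold throughout this class. It has the following special cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
order of $D_n$ & necessary and sufficient condition\\
\hline
$1$ & $\E|f|<\infty$\\
$n^a$, \ $0<a<1/2$ & $\E|f|\log(1+|f|)<\infty$\\
$\sqrt n/(\log n)^b$, \ $b>0$ & $\E|f|^{1+1/(2b)}<\infty$\\
$\sqrt n/(\log\log n)^b$, \ $b>1/2$ & $\E\exp(t|f|^{1/(2b-1)})<\infty$ for all $t>0$\\
$\sqrt{n/\log\log n}$ & no law qualifies\\
\hline
\end{tabular}
\end{center}
For bounded $f$ the test has the form of the classical criterion of \citet{prokhorov50}, and its sufficiency in that case is a routine consequence of the known concentration inequality. The new parts are necessity for every law and sufficiency for unbounded laws.

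The lower bound combines two devices. The first is a random walk on a cycle of length about $D$. Its mixing norm is $O(D)$, but its excursions last for about $D^2$ steps, whereas simply repeating observations would give a memory of only $D$ steps. The second is to draw the observations from ever higher quantiles of $f$ as an excursion ages, at a pace that the prescribed marginal law can accommodate. The matching upper bound rests on a multiplicative Chernoff inequality with constant $O(\Dn^2)$ and no logarithmic loss.

Kontorovich and Brockwell point out that their laws are not uniform over classes of sets. \citet{nobel93} showed that Glivenko--Cantelli classes keep their property under stationary absolutely regular sampling. Ergodicity alone is not enough \citep{nobel95}, although it is for Vapnik--Chervonenkis classes \citep{adams10}. A process with growing $\Dn$ need not be absolutely regular. We show that the strong law is nevertheless uniform over every countable Glivenko--Cantelli class whose envelope passes the test. For this result (Theorem~\ref{thm:uniform}), identical marginals may be replaced by convergence of $\E\hat P_n$ in total variation together with domination of the tails of the envelope.

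Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:finite} proves the finite-sample bounds. In Section~\ref{sec:slln} we state the criterion and prove its sufficiency. Section~\ref{sec:lower} constructs the extremal processes, and Section~\ref{sec:examples} evaluates the test for particular growth rates. One martingale estimate is proved in the Appendix.

\section{Notation and Definitions}\label{sec:notation}

Let $X_1,X_2,\ldots$ take values in a standard Borel space $\Omega$. We write $X_{i:j}=(X_i,\ldots,X_j)$ and $\calF_i=\sigma(X_{1:i})$, with $\calF_i$ trivial for $i\le0$. Conditional expectation and probability given $\calF_i$ are $\E_i$ and $\P_i$. Put
\[
\hat P_n=\frac1n\sum_{j=1}^n\delta_{X_j},\qquad \nu_n=\E\hat P_n,
\]
and write $\nu f=\int f\,d\nu$. All functions are measurable. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The \emph{quantile function} of $g\ge0$ under $\nu$ is
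\[
Q(v)=\inf\{y\ge0:\nu(g>y)\le v\},\qquad v>0.
\]
It is nonincreasing and vanishes for $v\ge1$. Under Lebesgue measure on $(0,1)$ it has the law of $g$.

For probability measures let $\TV{\alpha-\beta}=\sup_A|\alpha(A)-\beta(A)|$. For $1\le i<j\le n$ set
\[
\eta_{ij}(y,w,w')=\TV{\calL(X_{j:n}\mid X_{1:i}=(y,w))-\calL(X_{j:n}\mid X_{1:i}=(y,w'))}.
\]
Let $\bar\eta_{ij}$ be the essential supremum of this quantity when $y$ has the law of $X_{1:i-1}$ and $w,w'$ are drawn independently from $\calL(X_i\mid X_{1:i-1}=y)$. The upper-triangular matrix $\Delta_n$ has ones on the diagonal and entries $\bar\eta_{ij}$ above it, and $\Dn$ is its largest row sum.

\begin{rem}
Conventions for histories of probability zero vary. Ours ignores them, so our upper bounds also hold under conventions that count them. In our examples the conditional laws have versions for which the stated bounds hold at every $(y,w,w')$.
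\end{rem}

Suppose that $\Dn\le D$. Averaging over $w'$ gives, almost surely,
\begin{equation}\label{eq:step}
\TV{\calL(X_{j:n}\mid\calF_i)-\calL(X_{j:n}\mid\calF_{i-1})}\le(\Delta_n)_{ij},\qquad i\le j.
\end{equation}
Since $\bar\eta_{ij}$ is nonincreasing in $j$,
\begin{equation}\label{eq:decay}
\bar\eta_{ij}\le D/(j-i).
\end{equation}
We also use the known concentration inequality \citep{kr08,kb08}. If changing one coordinate changes $\varphi:\Omega^n\to\R$ by at most $a$, then
\begin{equation}\label{eq:conc}
\P\{|\varphi(X_{1:n})-\E\varphi(X_{1:n})|>t\}\le2\exp\bigl(-t^2/2na^2D^2\bigr).
\end{equation}
On a general state space, the maximal coupling of \citet{goldstein79} bounds the martingale differences of $\varphi$ by $aD$, and the inequality of \citet{azuma67} gives (\ref{eq:conc}); see \citet[Section 5.2]{kr16}.

\section{Finite-Sample Bounds via Martingale Differences}\label{sec:finite}

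Throughout this section $n$ is fixed, $\Dn\le D$, and $N=n/D^2$. The number $N$ acts as an effective sample size.

\subsection{Bounding the counts of rare events}

\begin{thm}\label{thm:chernoff}
There is an absolute constant $C\ge1$ such that, with $K=CD^2$, every sum $S=\sum_{j=1}^n g_j(X_j)$ with $g_j:\Omega\to[0,1]$ satisfies
\[
\E e^{S/K}\le e^{4\E S/K}.
\]
\end{thm}

In particular $\P\{\hat P_n(A)>4\nu_n(A)+t\}\le e^{-cNt}$, with an exponent that is linear in $t$.

The proof conditions on the past at dyadically increasing lags, a decomposition familiar from \citet{puw07}. Estimating each scale through the range of its block sums would lose a factor at every scale. We avoid this by induction on the length of the sum, which tells us that the block sums are already concentrated.

By Jensen's inequality the conclusion persists when $K$ is increased, so we may take $D$ to be an integer. Let $A_0$ be a large absolute integer. For $k\ge0$ put
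\begin{equation}\label{eq:params}
L=A_0D^2,\quad K=16L,\quad \ell_k=2^kL,\quad x_k=(k+1)^2,\quad \lambda_k=x_k/L.
\end{equation}
For an interval $B\subset\{1,\ldots,n\}$ let $Z_B=\sum_{j\in B}g_j(X_j)$. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:onestep}
If $A_0$ is large enough, there are $\gamma_k\ge0$ with $\prod_{k\ge0}(1+\gamma_k)^{2x_k}\le2$ for which the following holds. Let $0\le s<t\le s+2\ell_k/x_k$, and let $B\subset(t+\ell_k,s+4\ell_k]$ have length at most $\ell_k$. Put $M_i=\E_iZ_B$, and suppose that
\begin{equation}\label{eq:second}
\E_tZ_B^2\le216\,M_t(M_t+K).
\end{equation}
Then $\E_se^{\lambda M_t}\le e^{(1+\gamma_k)\lambda M_s}$ for all $\lambda\in[\lambda_k,2\lambda_k]$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
We show, by induction on the length of the interval $I$, that
\begin{equation}\label{eq:ih}
\E_se^{Z_I/K}\le\exp(4\E_sZ_I/K)\qquad\text{for all }s<\min I.
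\end{equation}
If $|I|\le K$, this follows from $e^z\le1+2z$ on $[0,1]$. Now let $|I|>K$, and assume (\ref{eq:ih}) for all shorter intervals.

\emph{Step 1: second moments.} Let $B$ be shorter than $I$ and let $t<\min B$. Put $z=Z_B/K$ and $\bar z=\E_tz$. If $\bar z\le1$, then $\E_tz^2\le2(e^{4\bar z}-1)\le108\bar z$. If $\bar z>1$, then $\P_t\{z>4\bar z+y\}\le e^{-y}$ gives $\E_tz^2\le32\bar z^2+4\le36\bar z^2$. So (\ref{eq:second}) holds with constant $108$. Splitting $I$ in two and using $(a+b)^2\le2a^2+2b^2$, we obtain (\ref{eq:second}) for every interval $B\subset I$, including $I$ itself, and every $t<\min B$.

\emph{Step 2: one scale.} Condition on $\calF_s$ and shift time so that $s=0$. Define
\[
\tau_k(j)=(\lceil j/\ell_k\rceil-2)\ell_k,\qquad
S_k=\sum_{j\in I}\E_{\tau_k(j)}g_j(X_j),\qquad
b_k=(1+\gamma_k)^{2x_k}.
\]
On the block $B=I\cap((i-1)\ell_k,i\ell_k]$ we have $\tau_k=(i-2)\ell_k$, and $\tau_{k+1}$ is constant, equal to $(i-3)\ell_k$ or $(i-4)\ell_k$. Cut the positive part of $(\tau_{k+1},\tau_k]$ into at most $2x_k$ pieces of length at most $\lceil\ell_k/x_k\rceil\le2\ell_k/x_k$. Apply Lemma~\ref{lem:onestep} to the pieces from right to left, starting with $\lambda=\lambda_k$. The parameter never exceeds $b_k\lambda_k\le2\lambda_k$, and we get
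\[
\E_{\tau_{k+1}}\exp\bigl(\lambda_k(\E_{\tau_k}Z_B-b_k\E_{\tau_{k+1}}Z_B)\bigr)\le1.
\]
The variable in the exponent is $\calF_{\tau_k}$-measurable, and the windows $(\tau_{k+1},\tau_k]$ belonging to indices $i$ of the same parity are disjoint. Successive conditioning within each parity class, followed by the Cauchy--Schwarz inequality, yields
\begin{equation}\label{eq:scale}
\E\exp\bigl(\lambda_k(S_k-b_kS_{k+1})/2\bigr)\le1.
\end{equation}
For $k=0$ the blocks satisfy $Z_B\le L$, so $\E_{\tau_0}e^{Z_B/L}\le\exp(2\E_{\tau_0}Z_B/L)$. The same parity argument gives
\begin{equation}\label{eq:base}
\E\exp\bigl((Z_I-2S_0)/2L\bigr)\le1.
\end{equation}

\emph{Step 3: all scales.} Let $a_k=2b_0\cdots b_{k-1}\le4$, and choose $k_1$ with $S_{k_1}=\E Z_I$. Telescoping,
\[
Z_I-4\E Z_I\le(Z_I-2S_0)+\sum_{k<k_1}a_k(S_k-b_kS_{k+1}).
\]
If $\E e^{Y_i/w_i}\le1$ and $\sum w_i\le K$, then $\E e^{\sum Y_i/K}\le1$ by convexity. The weights supplied by (\ref{eq:scale}) and (\ref{eq:base}) add up to at most $2L+8L\sum_k(k+1)^{-2}<K$. This proves (\ref{eq:ih}).
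\end{proof}

\subsection{Unbounded functions}

\begin{thm}\label{thm:quantile}
Let $g\ge0$ be $\nu_n$-integrable, with quantile function $Q$ under $\nu_n$. For every $\delta\in(0,1]$, with probability at least $1-\delta$,
\[
\hat P_ng\le4\nu_ng+C\int_0^1\frac{Q(v)}{\delta+Nv}\,dv.
\]
\end{thm}

\begin{proof}
Fix $u>0$, and put $J=\int_0^1Q(v)(u+v)^{-1}dv$ and $y_k=Q(2^ku)$. We may assume $J>0$. Since $\nu_n(g-y_0)_+\le\int_0^uQ\le2uJ$, Markov's inequality gives
\[
\P\Bigl\{\sum_j(g(X_j)-y_0)_+>KJ\Bigr\}\le2nu/K.
\]
Next write $g\wedge y_0=\sum_{k\ge0}(y_k-y_{k+1})h_k$, where
\[
h_k=\min\bigl\{1,(g-y_{k+1})_+/(y_k-y_{k+1})\bigr\}
\]
and terms with $y_k=y_{k+1}$ are omitted. Then $\nu_nh_k\le2^{k+1}u$. Let $H_k=\sum_jh_k(X_j)$ and $m_k=4\E H_k/K$. Apply Markov's inequality to $e^{H_k/K}-1$ and use Theorem~\ref{thm:chernoff}:
\[
\P\{H_k>4\E H_k+(k+1)K\}\le\frac{e^{m_k}-1}{e^{m_k+k+1}-1}\le\frac{m_k}{e^{k+1}-1}\le\frac{4nu}{K}\cdot\frac{2^{k+1}}{e^{k+1}-1}.
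\]
All these exceptional probabilities add up to at most $C_1Nu$, for an absolute $C_1\ge1$. The interval $(2^{k-1}u,2^ku)$ contributes at least $y_k/4$ to $J$, so
\[
\sum_k(k+1)(y_k-y_{k+1})=\sum_ky_k\le4J.
\]
Hence $\hat P_ng\le4\nu_ng+5KJ/n$ with probability at least $1-C_1Nu$. Take $u=\delta/(C_1N)$.
\end{proof}

\subsection{Decoupling lemma}

The next lemma is the martingale formula for a covariance, applied to measure-valued martingales. It takes the place of absolute regularity.

\begin{lem}\label{lem:decouple}
Let $i\le j\le n$, and let $X_i'$ be a copy of $X_i$ independent of the process. If $\varphi$ is bounded and $|\varphi(x,z)-\varphi(x',z)|\le\omega$ for all $x,x',z$, then
\[
|\E\varphi(X_i,X_{j:n})-\E\varphi(X_i',X_{j:n})|\le2\omega\,(\Delta_n^{\mathsf T}\Delta_n)_{ij}.
\]
\end{lem}

\begin{proof}
Let $\alpha_l=\calL(X_i\mid\calF_l)$ and $\beta_l=\calL(X_{j:n}\mid\calF_l)$. The two expectations are $\E(\alpha_i\otimes\beta_i)\varphi$ and $(\alpha_0\otimes\beta_0)\varphi$. Both sequences are martingales, so the cross terms vanish and the difference equals
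\[
\sum_{l=1}^i\E\bigl[\bigl((\alpha_l-\alpha_{l-1})\otimes(\beta_l-\beta_{l-1})\bigr)\varphi\bigr].
\]
By (\ref{eq:step}), integration in $x$ leaves a function of $z$ bounded by $\omega(\Delta_n)_{li}$ in absolute value. Integration in $z$ then gives at most $2\omega(\Delta_n)_{li}(\Delta_n)_{lj}$.
\end{proof}

For a countable class $\calG$ of $\nu$-integrable functions, let
\[
R_k(\calG)=\E\sup_{f\in\calG}\Bigl|\frac1k\sum_{a=1}^kf(\xi_a)-\nu f\Bigr|,
\]
where the $\xi_a$ are independent with law $\nu$. A class with an integrable envelope is \emph{Glivenko--Cantelli} for $\nu$ if $R_k(\calG)\to0$. This is equivalent to the usual almost sure definition.

\begin{thm}\label{thm:expect}
If $\calG$ is countable and $|f|\le M$ for all $f\in\calG$, then for every probability measure $\nu$ and every $k\ge1$,
\[
\E\sup_{f\in\calG}|\hat P_nf-\nu f|\le R_k(\calG)+2M\TV{\nu_n-\nu}+2Mk/N.
\]
\end{thm}

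\begin{proof}
The function $h(x_{1:k})=\sup_f|k^{-1}\sum_af(x_a)-\nu f|$ is symmetric, and its oscillation in each coordinate is at most $2M/k$. Choose $J_1,\ldots,J_k$ independently and uniformly from $\{1,\ldots,n\}$. By Jensen's inequality, the left side is at most $\E h(X_{J_1},\ldots,X_{J_k})$.

Given the indices, replace the $X_{J_a}$ by independent copies one at a time, in increasing order of time. By Lemma~\ref{lem:decouple}, the total cost is at most $(4M/k)\sum_{a<b}(\Delta_n^{\mathsf T}\Delta_n)_{J_aJ_b}$. Each summand has expectation
\[
\frac1{n^2}\sum_l\Bigl(\sum_j(\Delta_n)_{lj}\Bigr)^2\le\frac1N.
\]
After averaging over the indices, the copies are independent with law $\nu_n$. Replacing this law by $\nu$ costs at most $2M\TV{\nu_n-\nu}$.
\end{proof}

\section{The Criterion for the Strong Law}\label{sec:slln}

Fix a nondecreasing sequence $D_n\ge1$ and put $N_n=n/D_n^2$. Let $Q\ge0$ be nonincreasing and integrable on $(0,1)$, and not identically zero. Define
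\begin{equation}\label{eq:delta}
T_n(\delta)=\int_0^1\frac{Q(v)\wedge n}{\delta+N_nv}\,dv,\qquad
\delta_n(\eps)=\max\{\delta\in(0,1]:T_n(\delta)\ge\eps\}.
\end{equation}
The maximum exists because $T_n$ is continuous and decreasing, and tends to infinity at zero. We say that $Q$ \emph{passes the test} if
\begin{equation}\label{eq:test}
\sum_{r=0}^\infty\delta_{2^r}(\eps)<\infty\qquad\text{for every }\eps>0.
\end{equation}
Changing $D_n$ by a bounded factor changes $T_n$ by a bounded factor, and so does not affect the test.

\begin{thm}\label{thm:main}
Let $D_n\ge1$ be nondecreasing. Let $\mu$ be an integrable law on $\R$ with mean zero, not concentrated at zero, and let $Q$ be the quantile function of $|x|$ under $\mu$.
\begin{itemize}
\item[(a)] Suppose that $Q$ passes the test. Let $(X_j)$ be any process whose marginals all equal some $\nu$ and which satisfies $\Dn\le D_n$ for all $n$. If $f$ has law $\mu$ under $\nu$, then $\hat P_nf\to0$ almost surely.
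\item[(b)] Suppose that $Q$ fails the test. Then there is a process on $(0,1)^2$ with uniform marginals, absolutely continuous finite-dimensional laws and $\Dn\le D_n$ for all $n$, together with a function $f$ of law $\mu$, such that
\[
\limsup_{n\to\infty}|\hat P_nf|>0\qquad\text{almost surely}.
\]
\end{itemize}
\end{thm}

The square and the unit interval are isomorphic as measure spaces. The examples in (b) therefore lie within the setting of \citet{kb08}, with $\Omega=\R$ and Lebesgue measure. We prove (b) in Section~\ref{sec:lower}. Part (a) is the case $\calG=\{f\}$ of the following uniform law.

\begin{thm}\label{thm:uniform}
Let $D_n\ge1$ be nondecreasing, let $\Dn\le D_n$ for all $n$, and let $\TV{\nu_n-\nu}\to0$. Let $\calG$ be a countable Glivenko--Cantelli class for $\nu$, with an envelope $F$ such that $0<\nu F<\infty$. Assume that for some constants $\kappa\ge1$ and $y_0\ge0$,
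\[
\nu_n(F>y)\le\kappa\,\nu(F>y)\qquad\text{for all }n\text{ and all }y\ge y_0.
\]
If the quantile function $Q$ of $F$ under $\nu$ passes the test, then
\[
\sup_{f\in\calG}|\hat P_nf-\nu f|\to0\qquad\text{almost surely}.
\]
\end{thm}

\begin{proof}
Fix $M>y_0$. Put $G=F\pred{F>M}$, let $\calG_M=\{f\pred{F\le M}:f\in\calG\}$, and set $\Lambda_m=\sup_{f\in\calG_M}|\hat P_mf-\nu f|$. Then
\begin{equation}\label{eq:split}
\sup_{f\in\calG}|\hat P_mf-\nu f|\le\Lambda_m+\hat P_mG+\nu G.
\end{equation}

\emph{The tail.} Let $n=2^r$. We have $\nu_n(G>y)\le\kappa\nu(G>y)$ for all $y\ge0$. Under $\nu_n$, the function $G\wedge n$ therefore has mean at most $\kappa\nu G$ and quantile function at most $Q(v/\kappa)\wedge n$. For large $r$ we have $\delta_n(\eps)<1$, and hence $T_n(\delta_n(\eps))=\eps$. Theorem~\ref{thm:quantile} and a change of variable give
\[
\P\{\hat P_n(G\wedge n)>4\kappa\nu G+C\kappa\eps\}\le\delta_n(\eps).
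\]
Also $\P\{\max_{j\le n}G(X_j)>n\}\le\kappa n\nu(F>n)$. Both bounds are summable in $r$. Since $\hat P_mG\le2\hat P_nG$ for $n/2<m\le n$, and $\eps$ is arbitrary,
\begin{equation}\label{eq:tail}
\limsup_m\hat P_mG\le8\kappa\nu G\qquad\text{almost surely}.
\end{equation}

\emph{The bounded part.} Choose $b,v_0\in(0,1)$ with $Q\ge b$ on $(0,v_0)$. Then $T_n(\delta)\ge(b/N_n)\log(1+N_nv_0/\delta)$. Using $e^x-1\le xe^x$, we find
\[
\delta_n(\eps)\ge\min\{1,(bv_0/\eps)e^{-\eps N_n/b}\}.
\]
The test thus implies
\begin{equation}\label{eq:prokhorov}
\sum_r\exp(-\eps N_{2^r})<\infty\qquad\text{for every }\eps>0.
\end{equation}
For $2^{r-1}\le m\le2^r$ we have $m/D_m^2\ge N_{2^r}/2$, so (\ref{eq:conc}) gives
\[
\P\{|\Lambda_m-\E\Lambda_m|>\eps\}\le2\exp(-\eps^2N_{2^r}/16M^2).
\]
Fix $p\ge1$. By (\ref{eq:prokhorov}), $\Lambda_m-\E\Lambda_m\to0$ almost surely along the integers $m=a2^{r-p}$ with $2^{p-1}\le a\le2^p$. For $m\le m'$ we have $|\Lambda_{m'}-\Lambda_m|\le2M(m'-m)/m'$. Letting $p\to\infty$, we get $\Lambda_m-\E\Lambda_m\to0$ along all integers.

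By (\ref{eq:prokhorov}), $N_m\to\infty$. Theorem~\ref{thm:expect} therefore gives, for every $k$,
\[
\limsup_m\E\Lambda_m\le R_k(\calG_M)\le R_k(\calG)+2\nu G.
\]
Let $k\to\infty$ and use (\ref{eq:tail}). The upper limit of (\ref{eq:split}) is almost surely at most $(8\kappa+3)\nu G$, which tends to zero as $M\to\infty$.
\end{proof}

\section{Extremal Marginals of Markov Chains}\label{sec:lower}

\subsection{Bounding $\eta_{ij}$ via reflection}

Let $d\ge2$ be an integer. Let $\zeta_t$ be simple random walk on the cycle $\Z/2d\Z$, with $\zeta_0=0$ and steps $s_t\in\{-1,1\}$. Its \emph{age} is
\[
a_t=t-\max\{t'\le t:\zeta_{t'}=0\}.
\]
The pair $(\zeta_t,a_t)$ is a Markov chain. We use three standard facts about simple random walk on $\Z$ started at $x\in\{0,\ldots,m\}$. It reaches $m$ before $0$ with probability $x/m$. It reaches $\{0,m\}$ in expected time $x(m-x)$. It avoids $0$ for $k$ steps with probability at most $Cx/\sqrt k$.

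\begin{lem}\label{lem:walk}
Suppose that, given the walk, $X_1,\ldots,X_n$ are independent, and that the law of $X_t$ depends only on $(t,a_t,s_t)$. Suppose also that $s_t$ is almost surely a function of $(t,X_t)$. Then $\Dn\le C_2d$, for an absolute constant $C_2\ge2$.
\end{lem}

\begin{proof}
A history $X_{1:i}$ determines the walk up to time $i$, and the conditional law of the future depends only on $(\zeta_i,a_i)$. It suffices to compare two histories that agree up to time $i-1$ and then step from $x=\zeta_{i-1}$ to $x+1$ and to $x-1$. By symmetry we may take $0\le x\le d$.

We use the classical reflection coupling. Let $Y_k$ be simple random walk on $\Z$ with $Y_0=1$, and let $\sigma$ be its hitting time of $\{0,d\}$. For $k\le\sigma$, place the two walks at $x+Y_k$ and $x-Y_k$ at time $i+k$. They meet when $k=\sigma$, and move together afterwards. Let $\tau$ be the first $k\ge\sigma$ at which their ages also agree. This happens no later than their first common visit to $0$. If $\tau<j-i$, the two copies of $X_{j:n}$ can be taken equal. Hence $\bar\eta_{ij}\le\sup\P\{\tau\ge j-i\}$, where the supremum is over histories.

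If neither walk visits $0$ for $0\le k\le\sigma$, then $\tau=\sigma$. Such a visit requires $Y_k=x$. If $x=0$ and $Y_\sigma=0$, then again $\tau=\sigma$. If $x\ge1$, then $Y$ visits $x$ before $0$ with probability $1/x$, and on $\{Y_\sigma=0\}$ the common walk starts from $x$. Therefore
\[
\P\{\tau>2k\}\le\P\{\sigma>k\}+\P\{Y_\sigma=d\}+\frac1x\cdot\frac{Cx}{\sqrt k}\le\frac C{\sqrt k}+\frac1d,
\]
where the third term is absent if $x=0$.

From any state of the coupling, the expected remaining time until $\tau$ is at most $d^2/4+d^2$. So $\P\{\tau>k+4d^2\}\le\P\{\tau>k\}/2$. Together these estimates give
\[
\P\{\tau\ge k\}\le Ck^{-1/2}e^{-ck/d^2},\qquad k\ge1,
\]
uniformly over histories. The sum over $k$ is at most $Cd$.
\end{proof}

\subsection{Long excursions}

Put $\ell=2d^2$. Let $p_h$ be the probability that the walk started at $d$ avoids $0$ for $h\ell$ steps.

\begin{lem}\label{lem:excursion}
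For all integers $h,t\ge0$:
\begin{itemize}
\item[(a)] $p_h/32\le p_{h+1}\le p_h/2$;
\item[(b)] $\P\{a_t>h\ell\}\le p_h$;
\item[(c)] if $n\ge8\ell$ and $n\ge2h\ell$, then $\P\{\max_{t\le n}a_t\ge h\ell\}\ge c\min\{1,np_h/\ell\}$.
\end{itemize}
\end{lem}

\begin{proof}
(a) From any point, the expected hitting time of $0$ is at most $d^2=\ell/2$. This gives the upper bound.

For the lower bound, start at $d$ and kill the walk at $0$. The function $\psi(z)=\sin(\pi z/2d)$, $0\le z\le2d$, is an eigenfunction of the killed walk with eigenvalue $\cos(\pi/2d)$. Thus
\[
\E[\psi(\zeta_\ell);\text{ alive at time }\ell]=\cos^{2d^2}(\pi/2d)\ge1/16,
\]
the minimum being at $d=2$. From $z$, the chance of reaching $d$ before being killed is $\min(z,2d-z)/d\ge\psi(z)/2$. With probability at least $1/32$, the walk is therefore alive and at $d$ at some time at least $\ell$. Apply the strong Markov property at the first such time.

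(b) A walk started at $d$ must pass through $z$ or $-z$ on its way to $0$. By symmetry, the chance of avoiding $0$ is therefore largest from $d$. Apply the Markov property at time $t-h\ell$; if this time is negative, the event is empty.

(c) Let $\sigma_1$ be the first visit to $d$, and let $\sigma_{i+1}$ be the first visit to $d$ after the return to $0$ that follows $\sigma_i$. Then $\E\sigma_i\le i\ell$. Call $i$ a success if the walk avoids $0$ on $[\sigma_i,\sigma_i+h\ell]$. Given the past at $\sigma_i$, this has probability $p_h$.

Let $i_0=\lceil\min(n/\ell,1/p_h)/8\rceil$, so that $i_0\le n/(4\ell)$. For $i\le i_0$ we have $\P\{\sigma_i>n/2\}\le1/2$, and an earlier success has probability at most $1/8$. Both events are determined by time $\sigma_i$. So with probability at least $3p_h/8$, the index $i$ is the first success and $\sigma_i\le n/2$. Summing these disjoint events gives at least $3i_0p_h/8$.
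\end{proof}

\subsection{A finite-sample lower bound}

The next theorem shows that the integral of Theorem~\ref{thm:quantile}, truncated at level $n$, detects deviations that really occur.

\begin{thm}\label{thm:lower}
Let $q:(0,1)\to\R$ be nonincreasing, integrable and positive near zero, and let $\eps>0$. There are $c_0>0$ and $n_0$, depending only on $q$ and $\eps$, with the following property. Suppose that $n\ge n_0$, $D\ge2C_2$, $N=n/D^2$, $\delta\in(0,1]$ and
\begin{equation}\label{eq:hyp}
\int_0^1\frac{q(v)_+\wedge n}{\delta+Nv}\,dv\ge\eps.
\end{equation}
Then there is a process $X_t=(U_t,V_t)$, $1\le t\le n$, with uniform marginals on $(0,1)^2$, an absolutely continuous joint law and $\Dn\le D$, such that
\[
\P\Bigl\{\sum_{t\in I}q(U_t)\ge c_0n\text{ for some interval }I\subset\{1,\ldots,n\}\Bigr\}\ge c_0\delta.
\]
\end{thm}

\begin{proof}
Choose $b,v_0\in(0,1)$ with $q\ge b$ on $(0,v_0]$. Let $N_0\ge8$ be large, depending on $q$ and $\eps$. Assume first that $N\ge N_0$.

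\emph{Parameters.} Take $d=\lfloor D/C_2\rfloor$, so that $cD^2\le\ell\le D^2$. Put
\[
u=\max\{\delta/N,\,2^{-N/4}\},\qquad u_k=64^ku,\qquad k_*=\max\{k:u_k\le v_0\}.
\]
For $N_0$ large, $k_*\ge1$. Let $h$ be the least integer with $p_h\le u$. By Lemma~\ref{lem:excursion}(a), $p_h\ge u/32$ and $h\le1+\log_2(1/u)\le N/2$. In particular $2h\ell\le n$. Also $u_h\ge64^hp_h\ge2^h>1$, so $k_*<h$.

\emph{Construction.} For $1\le k\le k_*$, say that time $t$ has \emph{level} $k$ if
\[
(h-k)\ell<a_t\le(h-k+1)\ell.
\]
At such a time, draw $U_t$ uniformly from $(0,u_k)$. By Lemma~\ref{lem:excursion}(a,b), level $k$ has probability at most $p_{h-k}\le32^ku$. The part of the law of $U_t$ specified so far therefore has density
\[
r_t(v)\le\sum_{k=1}^{k_*}\frac{32^ku}{64^ku}<1.
\]
If $t$ has no level, draw $U_t$ from the density proportional to $1-r_t$. Then $U_t$ is exactly uniform.

The second coordinate records the step. Let $\pi_t(v)=\P\{s_t=1\mid U_t=v\}$. Draw $V_t$ uniformly from $(0,\pi_t(U_t))$ if $s_t=1$, and from $(\pi_t(U_t),1)$ otherwise. Then $X_t$ is uniform on the square and determines $s_t$. Given the walk, make the draws at different times independently. The joint law is a finite mixture of absolutely continuous laws, and Lemma~\ref{lem:walk} gives $\Dn\le D$.

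\emph{The sum along a long excursion.} By Lemma~\ref{lem:excursion}(c), the age reaches $h\ell$ by time $n$ with probability at least
\begin{equation}\label{eq:prob}
c\min\{1,Nu\}\ge c\delta.
\end{equation}
On this event, the walk determines an interval $I$ that consists of exactly $\ell$ times of each level $k_*,\ldots,1$. Put $\tilde q=q_+\wedge n$. For $t\in I$ we have $q(U_t)\ge\tilde q(U_t)$. Given the walk, $\sum_{t\in I}\tilde q(U_t)$ has mean $\ell H$, where
\[
H=\sum_{k=1}^{k_*}\frac1{u_k}\int_0^{u_k}\tilde q(v)\,dv.
\]

If $u=2^{-N/4}$, then $H\ge bk_*\ge bN/48$ for $N_0$ large. If $u=\delta/N$, split the integral below at $u_1,\ldots,u_{k_*}$. By (\ref{eq:hyp}),
\[
\eps N\le\int_0^1\frac{\tilde q(v)}{u+v}\,dv\le64H+\frac{64}{v_0}\int_0^1|q|,
\]
so $H\ge\eps N/128$ for $N_0$ large. In both cases $\ell H\ge c_1n$, where $c_1>0$ depends only on $q$ and $\eps$.

Given the walk, the summands are independent and lie in $[0,n]$. The second moment of their sum is thus at most $(\ell H)^2+n\ell H$. By the Paley--Zygmund inequality, the sum is at least $c_1n/2$ with conditional probability at least $c_1/(4+4c_1)$. With (\ref{eq:prob}), this proves the claim when $N\ge N_0$.

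If $N<N_0$, decrease $D$ to $\sqrt{n/N_0}$, which is at least $2C_2$ for $n\ge n_0$. Run the same construction with $u=2^{-N_0/4}$. That case did not use (\ref{eq:hyp}), and the probability $c\min\{1,N_0u\}$ is now a positive constant depending only on $q$ and $\eps$.
\end{proof}

\subsection{Failure of the strong law}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $Q^+$ and $Q^-$ be the quantile functions of the positive and negative parts of $x$ under $\mu$. Both are nonzero. Define $T_n^\pm$ and $\delta_n^\pm$ from them by (\ref{eq:delta}). Since $Q(v)\le Q^+(v/2)+Q^-(v/2)$, we have $T_n\le2T_n^++2T_n^-$, and hence
\[
\delta_n(4\eps)\le\delta_n^+(\eps)+\delta_n^-(\eps).
\]
After a change of sign if necessary, there is an $\eps>0$ with $\sum_r\delta^+_{2^r}(\eps)=\infty$.

Let $q$ be a nonincreasing function with law $\mu$ on $(0,1)$, so that $q_+=Q^+$ almost everywhere. Put $f(u,v)=q(u)$. Because the test fails, $D_n\to\infty$, by the purely analytic Proposition~\ref{prop:rates}(c) below.

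For each sufficiently large $r$, place on the times $(2^r,2^{r+1}]$ the process of Theorem~\ref{thm:lower} with $n=2^r$, $D=D_{2^r}$ and $\delta=\delta^+_{2^r}(\eps)$. Make the blocks independent, and use independent uniform points at the finitely many remaining times. The mixing matrix is block diagonal, and cutting a block short does not increase its entries. Since $D_n$ is nondecreasing, $\Dn\le D_n$ for every $n$.

By the second Borel--Cantelli lemma, almost surely infinitely many blocks $(2^r,2^{r+1}]$ contain an interval on which $f$ sums to at least $c_02^r$. Such a sum is a difference of two partial sums of length at most $2^{r+1}$. Hence $\limsup_n|\hat P_nf|\ge c_0/4$.
\end{proof}

\begin{rem}
When $D_n=o(\sqrt n)$, no such example can be stationary. For a stationary process, (\ref{eq:conc}) would force the limit in Birkhoff's theorem to equal $\nu f$ for bounded $f$, and hence for all integrable $f$.
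\end{rem}

\section{Example: Particular Growth Rates}\label{sec:examples}

\begin{prop}\label{prop:rates}
Let $\xi\ge0$ have quantile function $Q$, with $0<\E\xi<\infty$. Let $D_n\ge1$ be nondecreasing, and set $D_0=1$.
\begin{itemize}
\item[(a)] The test implies (\ref{eq:prokhorov}), and is equivalent to it if $\xi$ is bounded. In particular, every $Q$ fails when $D_n\asymp\sqrt{n/\log\log n}$.
\item[(b)] If $D_n/n^a$ is nonincreasing for some $a\in[0,1/2)$, the test is equivalent to $\E[\xi\log D_{\lceil\xi\rceil}]<\infty$.
\item[(c)] Every integrable $Q$ passes if and only if $D_n$ is bounded.
\item[(d)] If $D_n\asymp\sqrt n/(\log n)^b$ with $b>0$, the test is equivalent to $\E\xi^{1+1/(2b)}<\infty$.
\item[(e)] If $D_n\asymp\sqrt n/(\log\log n)^b$ with $b>1/2$, the test is equivalent to $\E\exp(t\xi^{1/(2b-1)})<\infty$ for all $t>0$.
\end{itemize}
\end{prop}

\begin{proof}
Write $n=2^r$ and $N=N_n$. We start with two general estimates.

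Suppose $2\eps N<n$, and put $v=\P\{\xi>2\eps N\}$ and $m=\int_0^v(Q\wedge n)$. Then $m\ge2\eps Nv$, so $T_n(\delta)\ge m/(\delta+m/(2\eps))$. It follows that
\begin{equation}\label{eq:dlow}
\delta_n(\eps)\ge\min\Bigl\{1,\frac1{2\eps}\E[\xi;\,2\eps N<\xi\le n]\Bigr\}.
\end{equation}
This is trivially true when $2\eps N\ge n$ as well.

For $p\ge2$ and $g\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\int_0^1\frac{g(v)}{\delta+Nv}\,dv\le\frac{p\Vert g\Vert_p}{N}\Bigl(\frac N\delta\Bigr)^{1/p}.
\end{equation}
Now $Q\wedge n\le(Q\wedge n-N)_++Q\wedge N$. At $\delta=\delta_n(\eps)$, one of these two terms contributes at least $\eps/2$ to the integral. Therefore
\begin{equation}\label{eq:dup}
\delta_n(\eps)\le\frac2\eps\E(\xi\wedge n-N)_++\Bigl(\frac{2p}\eps\Bigr)^pN^{1-p}\E(\xi\wedge N)^p.
\end{equation}

Let $w_t(y)=\#\{r\ge0:tN_{2^r}<y\le2^r\}$. By (\ref{eq:dlow}), the test implies $\E[\xi w_t(\xi)]<\infty$ for all $t>0$. In the other direction, $\sum_r(\xi\wedge n-N)_+\le2\xi+\xi w_1(\xi)$. By (\ref{eq:dup}), the test therefore holds if, for some $p\ge2$,
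\begin{equation}\label{eq:suff}
\E[\xi w_1(\xi)]<\infty\qquad\text{and}\qquad\E\sum_rN^{1-p}(\xi\wedge N)^p<\infty.
\end{equation}

(a) The implication was shown in the proof of Theorem~\ref{thm:uniform}. If $\xi\le M$, then $T_n(\delta)\le(M/N)\log(1+N/\delta)$. Hence
\[
\delta_n(\eps)\le N/(e^{\eps N/M}-1)\le(M/\eps)e^{-\eps N/2M},
\]
which gives the converse. If $N\asymp\log r$, the series (\ref{eq:prokhorov}) diverges for small $\eps$.

(b) Let $1\le y\le n$. Monotonicity of $D_n$ gives $N\le n/D_{\lceil y\rceil}^2$, and so
\begin{equation}\label{eq:count}
w_1(y)\ge2\log_2D_{\lceil y\rceil}-C.
\end{equation}
The extra hypothesis gives $N\ge y(n/y)^{1-2a}/D_{\lceil y\rceil}^2$, whence $w_1(y)=O(1+\log D_{\lceil y\rceil})$. It also gives $N_{2n}\ge2^{1-2a}N_n$, so $\sum_r(\xi\wedge N)^2/N=O(\xi)$. Use (\ref{eq:count}) for necessity, and (\ref{eq:suff}) with $p=2$ for sufficiency.

(c) A bounded sequence is within a bounded factor of a constant one, to which (b) applies. If $D_n\to\infty$, choose an integrable $\xi$ with $\E[\xi\log D_{\lceil\xi\rceil}]=\infty$. It fails the test by (\ref{eq:count}), which used only monotonicity.

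(d) Here $N\asymp r^{2b}$, so $w_1(y)\asymp y^{1/(2b)}$ as $y\to\infty$. For $p=2+1/(2b)$ we have $\sum_rN^{1-p}(\xi\wedge N)^p=O((1+\xi)^{1+1/(2b)})$. Both directions follow.

(e) Here $N\asymp(\log r)^{2b}$. The stated moment condition is equivalent to
\[
Q(v)=o\bigl((\log(1/v))^{2b-1}\bigr)\qquad\text{as }v\to0,
\]
and it implies $\Vert\xi\Vert_p=o(p^{2b-1})$ as $p\to\infty$. If it holds, (\ref{eq:holder}) with $p=\log r$ gives $T_n(r^{-2})\to0$. Hence $\delta_n(\eps)\le r^{-2}$ for large $r$, and the test holds.

Conversely, suppose that the test holds, and fix $\eps>0$. For every large integer $R$, some $r\in[R,2R]$ has $\delta_n(\eps)<1/R$. For that $r$,
\[
\eps>T_n(1/R)\ge\bigl(Q(R^{-1/2})\wedge2^R\bigr)\frac{\log(1+N\sqrt R)}{N}.
\]
It follows that $Q(R^{-1/2})\le C'\eps(\log R)^{2b-1}$ for large $R$, with $C'$ independent of $\eps$. This is the required estimate on $Q$.
\end{proof}

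\appendix
\section{Estimates for nonnegative martingales}

\subsection{Martingales started near zero}

\begin{lem}\label{lem:mart}
Let $Y_0,\ldots,Y_t$ be a nonnegative martingale with $Y_0$ constant. Suppose that $|Y_i-Y_{i-1}|\le c_i$, where the $c_i$ are constants with $\sum c_i^2\le W^2$.
\begin{itemize}
\item[(a)] If $y\ge4\max(Y_0,W)$, then $\P\{Y_t\ge y\}\le(4Y_0/y)\,e^{-y^2/8W^2}$.
\item[(b)] If $0\le\lambda W\le1$, then $\log\E e^{\lambda Y_t}\le(1+C\lambda W)\lambda Y_0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The martingale reaches $y/4$ with probability at most $4Y_0/y$. When it first does so, its value is at most $y/2$. Apply Azuma's inequality from that time on.

(b) If $Y_0\ge W$, use Azuma's bound $\log\E e^{\lambda Y_t}\le\lambda Y_0+\lambda^2W^2/2$. Otherwise, part (a) gives
\[
\E\bigl[Y_t^2e^{Y_t/W}\bigr]\le4e^4WY_0+\sum_{i\ge4}(i+1)^2W^2e^{i+1}\,\frac{Y_0}We^{-i^2/8}\le CWY_0.
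\]
Conclude with $e^z\le1+z+z^2e^z$ for $z\ge0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:onestep}}

We work conditionally on $\calF_s$. Write $Z=Z_B$, $M=M_s$, $\ell=\ell_k$ and $x=x_k$, and assume $M>0$, since otherwise the claim is trivial. Put
\[
m=\ell/D^2=2^kA_0,\qquad\rho^2=\frac2{mx}.
\]
The constants $c$ and $C$ below do not depend on $A_0$ or $k$. From (\ref{eq:params}),
\begin{equation}\label{eq:lam}
1/L\le\lambda\le2x/L,\qquad\lambda\ell\le4/(A_0\rho^2).
\end{equation}

We need two facts. First, let $\varphi$ take values in $[0,w]$. By (\ref{eq:step}) and (\ref{eq:decay}), the increments of $\E_i\varphi(Z)$ for $s<i\le t$ are at most $wD/\ell$. There are at most $2\ell/x$ of them. So Azuma's inequality and Lemma~\ref{lem:mart} apply with $W=\rho w$.

Second, summing (\ref{eq:step}) along a row shows that every martingale difference of $Z$ is at most $D$ in absolute value. Since $B\subset(s,s+4\ell]$, the conditional standard deviations of $Z$ at times $s$ and $t$ are at most $\sigma=2D\sqrt\ell=2\ell/\sqrt m$.

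In each of two cases we find an event $\calB\in\calF_t$ such that
\begin{align}
\P_s(\calB)&\le m^{1/4}\lambda M\,e^{-c/\rho^2},\label{eq:bad}\\
\E_s\bigl[e^{\lambda M_t};\calB^c\bigr]&\le\exp\bigl((1+Cxm^{-1/20})\lambda M\bigr).\label{eq:good}
\end{align}

\emph{Case 1: $M\ge\ell m^{-1/4}$.} Let $\calB=\{M_t>M+4\sigma\}$ and $G=\{Z>M+2\sigma\}$. By Chebyshev's inequality, $\P_s(G)\le1/4$, while $\P_t(G)\ge3/4$ on $\calB$. Azuma's inequality gives $\P_s(\calB)\le e^{-1/8\rho^2}$. Since $\lambda M\ge m^{-1/4}$, this proves (\ref{eq:bad}). Outside $\calB$ we have $M_t\le(1+8m^{-1/4})M$, which proves (\ref{eq:good}).

\emph{Case 2: $M<\ell m^{-1/4}$.} Put $\beta=1/1728$ and $\theta=8(M+K)/\beta$. Let $\calB=\{M_t>\theta\}$ and $G=\{Z>\theta/2\}$. By Markov's inequality,
\[
\P_s(G)\le\frac\beta4\cdot\frac M{M+K}.
\]
On $\calB$, (\ref{eq:second}) gives $\E_tZ^2\le432M_t^2$, so $\P_t(G)\ge\beta$ by the Paley--Zygmund inequality. For $A_0$ large we have $\rho\le\beta/4$, and Lemma~\ref{lem:mart}(a) yields
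\[
\P_s(\calB)\le\frac M{M+K}\,e^{-\beta^2/8\rho^2}.
\]
Since $\lambda\ge1/K$, this proves (\ref{eq:bad}).

Next let $w=m^{1/10}(M+K)$ and $Y_i=\E_i(Z\wedge w)$. Outside $\calB$, (\ref{eq:second}) gives
\[
M_t-Y_t\le\E_tZ^2/w\le Cm^{-1/10}M_t.
\]
For $A_0$ large, it follows that $\lambda M_t\le\lambda'Y_t$ outside $\calB$, where $\lambda'=(1+Cm^{-1/10})\lambda\le2\lambda$. Note that $Y_s\le M$.

If $M\ge K$, Azuma's bound and (\ref{eq:lam}) give
\[
\log\E_se^{\lambda'Y_t}\le\lambda'M+C\lambda^2\rho^2m^{1/5}M^2\le\lambda'M+Cm^{-1/20}\lambda M,
\]
because $\lambda\rho^2M\le\lambda\rho^2\ell m^{-1/4}\le4m^{-1/4}$.

If $M<K$, then $\lambda'\rho w\le C\sqrt x\,m^{-2/5}$. This is at most $1$ for every $k$ once $A_0$ is large. Lemma~\ref{lem:mart}(b) then gives
\[
\log\E_se^{\lambda'Y_t}\le(1+C\sqrt x\,m^{-2/5})\lambda'M.
\]
Either way, (\ref{eq:good}) holds.

\emph{Conclusion.} We always have $M_t\le\ell$. By (\ref{eq:lam}) and (\ref{eq:bad}), for $A_0$ large,
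\[
\E_s\bigl[e^{\lambda M_t};\calB\bigr]\le m^{1/4}\lambda M\exp\bigl((4/A_0-c)/\rho^2\bigr)\le C\lambda M/m.
\]
Add this to (\ref{eq:good}), and use $e^a+b\le e^{a+b}$ for $a,b\ge0$. We obtain the claimed inequality with $\gamma_k=Cx_k(2^kA_0)^{-1/20}$. Finally,
\[
\sum_k2x_k\gamma_k=2CA_0^{-1/20}\sum_k(k+1)^42^{-k/20},
\]
which is at most $\log2$ when $A_0$ is large enough. \qed

\begin{thebibliography}{99}

\bibitem[Adams and Nobel(2010)]{adams10}
T.~M. Adams and A.~B. Nobel. Uniform convergence of Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.}, 38:1345--1367, 2010.

\bibitem[Azuma(1967)]{azuma67}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[Berbee(1987)]{berbee87}
H.~Berbee. Convergence rates in the strong law for bounded mixing sequences. \emph{Probab. Theory Related Fields}, 74:255--270, 1987.

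\bibitem[Blum et~al.(1963)]{blum63}
J.~R. Blum, D.~L. Hanson, and L.~H. Koopmans. On the strong law of large numbers for a class of stochastic processes. \emph{Z. Wahrsch. Verw. Gebiete}, 2:1--11, 1963.

\bibitem[Chazottes et~al.(2007)]{chazottes07}
J.-R. Chazottes, P.~Collet, C.~K\"ulske, and F.~Redig. Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields}, 137:201--225, 2007.

\bibitem[Goldstein(1979)]{goldstein79}
S.~Goldstein. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete}, 46:193--204, 1979.

\bibitem[Kontorovich(2007)]{kont07}
L.~Kontorovich. Constructing processes with prescribed mixing coefficients. arXiv:0711.0986, 2007.

\bibitem[Kontorovich and Brockwell(2008)]{kb08}
L.~Kontorovich and A.~Brockwell. A strong law of large numbers for strongly mixing processes. arXiv:0807.4665, 2008. Journal version in \emph{Comm. Statist. Theory Methods}, 43:3777--3796, 2014. We refer to the arXiv text.

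\bibitem[Kontorovich and Raginsky(2016)]{kr16}
A.~Kontorovich and M.~Raginsky. Concentration of measure without independence: a unified approach via the martingale method. arXiv:1602.00721, 2016.

\bibitem[Kontorovich and Ramanan(2008)]{kr08}
L.~Kontorovich and K.~Ramanan. Concentration inequalities for dependent random variables via the martingale method. \emph{Ann. Probab.}, 36:2126--2158, 2008.

\bibitem[Marton(1998)]{marton98}
K.~Marton. Measure concentration for a class of random processes. \emph{Probab. Theory Related Fields}, 110:427--439, 1998.

\bibitem[Nobel(1995)]{nobel95}
A.~Nobel. A counterexample concerning uniform ergodic theorems for a class of functions. \emph{Statist. Probab. Lett.}, 24:165--168, 1995.

\bibitem[Nobel and Dembo(1993)]{nobel93}
A.~Nobel and A.~Dembo. A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.}, 17:169--172, 1993.

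\bibitem[Peligrad et~al.(2007)]{puw07}
M.~Peligrad, S.~Utev, and W.~B. Wu. A maximal $L_p$-inequality for stationary sequences and its applications. \emph{Proc. Amer. Math. Soc.}, 135:541--550, 2007.

\bibitem[Prokhorov(1950)]{prokhorov50}
Yu.~V. Prokhorov. On the strong law of large numbers. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 14:523--536, 1950.

\bibitem[Rio(1995)]{rio95}
E.~Rio. A maximal inequality and dependent Marcinkiewicz--Zygmund strong laws. \emph{Ann. Probab.}, 23:918--937, 1995.

\bibitem[Samson(2000)]{samson00}
P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}, 28:416--461, 2000.

\bibitem[Shao(1995)]{shao95}
Q.-M. Shao. Maximal inequalities for partial sums of $\rho$-mixing sequences. \emph{Ann. Probab.}, 23:948--965, 1995.

\end{thebibliography}

\end{document}
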